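\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\trans}{^{\top}}
\newcommand{\op}{{\rm op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator*{\avg}{avg}

\title{Beyond the Cluster Norm: Clustered Multitask Learning in Polynomial Time from Logarithmically Many Examples per Task}
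\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multitask learning when the benchmark is the best grouping of the tasks into $k$ clusters. We show that the cluster norm, a standard convex relaxation of this problem, needs order $k$ examples per task even with infinitely many tasks, as do the trace norm and the spectral $k$-support norm. Our main result is a polynomial time algorithm which, at any fixed accuracy, needs only $O(\log k)$ examples per task, and this is optimal. The number of tasks required is polynomial in $k$ and nearly linear in the dimension. The guarantee holds for every convex Lipschitz loss and for arbitrary task distributions whose inputs have bounded second moments. No generative model and no separation are assumed. For linear regression we also obtain the optimal dependence on the noise level. As a consequence, $T$ points drawn from spherical Gaussian clusters can be denoised in polynomial time to within $O(\sqrt{\log T})$, whatever the arrangement of the means, once $T$ is polynomially large.
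\end{abstract}

\section{Introduction}
We consider $T$ linear prediction tasks in $\R^d$, each with $n$ examples, and we aim to predict as well as the best weight matrix with at most $k$ distinct columns. The attraction of this benchmark is that a task which knew the $k$ centers would only have to choose among them, and this takes about $\log k$ examples.

Fitting such a matrix directly is at least as hard as $k$-means, so \citet{Jacob2008} proposed a convex relaxation, the cluster norm. \citet{McDonald2015} proved that this norm depends only on the singular values and identified it as a smoothed spectral $k$-support norm. They gave efficient algorithms for it and left its statistical analysis open. Their description exposes a difficulty. The singular values do not distinguish $k$ clusters from rank $k$, and locating a task in a $k$-dimensional subspace takes about $k$ examples. The question is whether this exponential loss is the price of tractability.

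We prove that the cluster norm does suffer the loss, and that a different polynomial time algorithm does not. With constant confidence, our algorithm comes within $\epsilon B$ of the risk of the best $k$-clustered matrix with columns of norm at most $B$, as soon as
\[
n\ \ge\ {\rm poly}(1/\epsilon)\,\log k\qquad\text{and}\qquad T\ \ge\ {\rm poly}(k/\epsilon)\, d\log (2d).
\]

The starting point is the variational form of the norms. Each is an infimum of quadratics $\sum_t w_t\trans D^{-1}w_t$, in which one matrix $D$ serves all the tasks. We instead learn a matrix $D_t$ for each task, from the tasks which resemble it. With $\log k$ examples we cannot tell whether two given tasks are similar. We can, however, estimate averages over all tasks of polynomials of degree $O(\log k)$ in their gradients, and such polynomials are selective enough to isolate a $1/k$ fraction of the tasks. The relevant polynomials can be compressed to a space of dimension ${\rm poly}(k)$, in which each task finds its own by solving an eigenvalue problem.

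\subsection{Related Work}
Learning a shared quadratic goes back to \citet{Argyriou2008}, and the $k$-support norm is due to \citet{Argyriou2012}. For bounded inputs and many tasks, the trace norm bound of \citet{Maurer2013} gives an excess risk of order $B\sqrt{k/n}$ against our benchmark. Sharp rates for estimating a shared subspace are given by \citet{Cai2026}.

Fewer than $k$ examples per task are known to suffice in well specified linear regression. \citet{Kong2020a} need some tasks with about $\sqrt k$ examples, and \citet{Jain2024} remove their separation assumption and allow heterogeneous inputs. Sum-of-squares methods reach about $k^{1/q}$ examples at a cost whose exponent grows with $q$, under assumptions on the higher moments of the inputs \citep{Kong2020b,Diakonikolas2025}. At $O(\log k)$ examples their cost is quasi-polynomial. These two papers also tolerate adversarially corrupted batches, which we do not. To our knowledge, no polynomial time method was known to compete with the best clustering from $o(k)$ examples per task in the absence of a generative model.

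The closest technique is that of \citet{Liu2022}, who cluster spherical Gaussian mixtures in polynomial time at separation $(\log k)^{1/2+c}$. The idea of compressing tensor powers by iterated projections is theirs. \citet{Diakonikolas2024} extend it to other latent variable models, including mixed linear regression, and reach separation $\sqrt{\log k}$ when the distances between the means are comparable. Both papers use the fact that the moments are generated by $k$ components. We use the compression for an arbitrary family of vectors, and we combine it with a step which extracts a predictor without recovering any component.

We also borrow the optimization over squared polynomial densities by an eigenvalue problem from \citet{Lasserre2011}. The outer loop of our algorithm is a form of agnostic boosting \citep{Kalai2009}.

\subsection{Contributions}
\begin{itemize}
\item We give an example in which the cluster norm and its relatives, centered or not and however tuned, need $\Omega(k)$ examples per task, and every algorithm needs $\Omega(\log k)$ (Proposition~\ref{prop:lower}).
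\item Our main result is an agnostic oracle inequality, attained in polynomial time from $O(\log k)$ examples per task (Theorem~\ref{thm:main}). The guarantee also holds on any fixed set of $T/k$ tasks, whether or not the other tasks are clustered.
\item For regression with noise level $\sigma$ we estimate every task to accuracy $O(\epsilon)$ from $O((\sigma^2/\epsilon^2+\log(2+B/\epsilon))\log T)$ examples, and the first term is optimal (Theorem~\ref{thm:reg}). This also yields a result for Gaussian mixtures (Corollary~\ref{cor:gauss}).
\end{itemize}

\subsection{Notation}
We write $\N_T=\{1,\dots,T\}$, and $\avg_{t\in S}$ for the average over a set $S$, which is $\N_T$ if omitted. The Euclidean norm is $\|\cdot\|$, and $\proj$ is the projection onto its unit ball. For matrices, $\|\cdot\|_\op$ and $\|\cdot\|_{\rm tr}$ are the operator and trace norms, $\ip AB=\tr(A\trans B)$, and $\circ$ and $\otimes$ are the entrywise and Kronecker products. Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are listed in nonincreasing order. The letter $C$ denotes a large universal constant, which may differ between statements. Polynomial time means a number of operations polynomial in $d$, $n$ and $T$. The operations allowed are real arithmetic, random sampling, symmetric eigendecomposition and the proximity operator of the scalar loss.

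\subsection{Organization}
Section~\ref{sec:prelim} describes the setting and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:core} constructs the matrices $D_t$, and Section~\ref{sec:mtl} uses them to prove the learning guarantees. Section~\ref{sec:ext} treats matrix completion and Gaussian mixtures, and Section~\ref{sec:conc} states what remains open. Two auxiliary lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}
Task $t\in\N_T$ is a distribution of pairs $(x,y)$ with $x\in\R^d$. We receive $n$ independent examples from each task, independently across tasks. The loss $\ell(y,\cdot)$ is convex and $1$-Lipschitz, and $\ell(y,0)$ is integrable. Our only other assumption is that
\begin{equation}\label{eq:cov}
\E_t\, xx\trans\preceq I,\qquad t\in\N_T .
\end{equation}
Thus $\|x\|$ may be of order $\sqrt d$, and learning a task alone may take order $d$ examples. For $W=[w_1,\dots,w_T]$ we let
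\[
R_t(w)=\E_t\,\ell(y,\ip wx),\qquad R(W)=\avg_t R_t(w_t).
\]
The benchmark is the set $\mathcal W_{k,B}$ of matrices with at most $k$ distinct columns, each of norm at most $B$. Throughout, $k\ge2$.

Let $\Theta$ be a bounded, convex, permutation invariant set of vectors with positive entries. The associated spectral $\Theta$-norm is
\[
\|W\|_\Theta^2=\inf_{\theta\in\Theta}\sum_i\frac{\sigma_i(W)^2}{\theta_i}.
\]
The set $\{0<\theta_i\le1,\ \sum_i\theta_i\le k\}$ gives the spectral $k$-support norm, which reduces to the trace norm when the sum is bounded by one. The set $\{a\le\theta_i\le b,\ \sum_i\theta_i\le c\}$ gives the spectral box-norm, that is, the cluster norm \citep{McDonald2015}. Let $\bar w=\avg_tw_t$ and $\Pi=I-11\trans/T$. The estimators based on these norms minimize the empirical risk plus
\begin{equation}\label{eq:pen}
\lambda\|W\|_\Theta^2\qquad\text{or}\qquad\lambda\|W\Pi\|_\Theta^2+\lambda'\|\bar w\|^2,\qquad\lambda>0,\ \lambda'\ge0.
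\end{equation}

Our main algorithm accesses the data only through stochastic gradients, and uses only the following property of them.

\begin{definition}
A random vector $z$ is an \emph{observation} of a vector $v$ if $\E z=v$ and $\E zz\trans\preceq I$.
\end{definition}

In this case $\|v\|\le1$. If $U$ has orthonormal columns, then $U\trans z$ is an observation of $U\trans v$. If $z,z'$ are independent observations of $v,v'$, then $z\otimes z'$ is an observation of $v\otimes v'$, because its second moment is $\E zz\trans\otimes\E z'z'^{\top}$.

\section{The Limits of the Cluster Norm}\label{sec:lower}
One example gives both lower bounds. Let $d=k$ and let $x$ be uniform on $\{-1,1\}^k$. Draw $j(1),j(2),\dots$ independently and uniformly from $\N_k$, and let the label in task $t$ be $y=x_{j(t)}$. We use the absolute loss. Then \eqref{eq:cov} holds and the smallest risk in $\mathcal W_{k,1}$ is zero.

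\begin{proposition}\label{prop:lower}
In this example the following hold.
\begin{enumerate}
\item[(i)] Let $\hat W$ minimize the empirical risk plus either penalty in \eqref{eq:pen}, where $\lambda,\lambda',\Theta$ may depend on the data. Then almost surely
$\liminf_{T\to\infty}R(\hat W)\ge\frac1{\sqrt2}\big(1-\frac{n+1}k\big)$.
\item[(ii)] For every $T$ and every estimator $\hat W$, we have $\E R(\hat W)\ge\frac12\big(1-\frac{2^n}k\big)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Khintchine's inequality \citep{Szarek1976} gives $R_t(w)\ge\|w-e_{j(t)}\|/\sqrt2$.

(i) We argue as in the representer theorem of \citet{Argyriou2009}. Fix $X\in\{-1,1\}^{n\times k}$, and let $V$ consist of the columns of $\hat W$ belonging to tasks whose input matrix is $X$. Let $P$ be the orthogonal projection onto the span of the all-ones vector and the rows of $XV$. Replacing $V$ by $VP$ changes neither the fitted values nor $\bar w$. It subtracts $V(I-P)V\trans$ from both $\hat W\hat W\trans$ and $\hat W\Pi\hat W\trans$. Hence no singular value of $\hat W$ or $\hat W\Pi$ increases, and if $V\ne VP$ then each matrix has one which decreases. As $\Theta$ is bounded, the penalty would then decrease. Therefore $V=VP$, and the columns of $V$ lie in a subspace $F$ of dimension at most $n+1$. Now
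\[
\sum_{j=1}^k{\rm dist}(e_j,F)\ge\sum_{j=1}^k{\rm dist}(e_j,F)^2\ge k-n-1 .
\]
The claim follows since the finitely many pairs $(X,j)$ all have the same limiting frequency.

(ii) Condition on the inputs of task $t$, on the other tasks and on the randomness of the estimator. Then $\hat w_t$ takes at most $2^n$ values, and each is at distance less than $1/\sqrt2$ from at most one $e_j$. So $R_t(\hat w_t)\ge1/2$ with probability at least $1-2^n/k$.
\end{proof}

\section{Learning a Quadratic for Each Task}\label{sec:core}
In this section $\gamma_1,\dots,\gamma_T\in\R^d$ are arbitrary unknown vectors, which will later be gradients. We may request i.i.d.\ observations of each $\gamma_t$, independently across tasks. We fix $\alpha,\rho\in(0,1/2]$.

\begin{definition}
Task $t$ is \emph{popular} if $|\ip{\gamma_s}{\gamma_t}|\ge\rho$ for at least $\alpha T$ tasks $s$.
\end{definition}

For a popular task we seek a matrix $D_t\succeq0$ of trace at most one such that $\gamma_t\trans D_t\gamma_t$ is bounded below in terms of $\rho$ alone. A matrix shared by all tasks cannot do this. If the $\gamma_t$ take $1/\alpha$ orthonormal values, it achieves at most $\alpha$ on one of them.

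\subsection{Powers of the Gram Matrix}
We first record that second moments across tasks can be estimated repeatedly while asking little of any one task. The proof is in the appendix.

\begin{lemma}\label{lem:poll}
Let $J,d'$ be positive integers, $\eta\in(0,1)$ and $T\ge CJ\eta^{-4}d'\log(2d')$. There is a polynomial time procedure which can be called $J$ times, as follows. Each call concerns vectors $v_1,\dots,v_T$ of a common dimension at most $d'$, which may depend on the earlier calls, and of which fresh i.i.d.\ observations are available. The call returns $\hat\Sigma\succeq0$ such that
\[
\E\,\big\|\hat\Sigma-\avg_tv_tv_t\trans\big\|_\op\le\eta .
\]
Each task takes part in at most one of the calls, and supplies two observations in it.
\end{lemma}

Fix positive integers $q,r$ and $\eta\le1/(2r)$. We define compressed versions $\phi_t^j$ of the tensor powers $\gamma_t^{\otimes j}$, using the iterated projections of \citet{Liu2022}. Let $\phi^0_t=1$. For $j=1,\dots,q$, call Lemma~\ref{lem:poll} on the vectors $\phi_t^{j-1}\otimes\gamma_t$. Let the columns of $U_j$ be the $r$ leading eigenvectors of the result, or all of them if the dimension is less than $r$, and set
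\begin{equation}\label{eq:phi}
\phi_t^j=U_j\trans(\phi_t^{j-1}\otimes\gamma_t).
\end{equation}
The vectors $\phi_t^j$ remain unknown. However, running \eqref{eq:phi} on $j$ fresh observations of $\gamma_t$ produces an observation of $\phi_t^j$, so the calls can be carried out. In particular $\|\phi_t^j\|\le1$.

The next lemma shows that the compression preserves inner products, with no assumption on the $\gamma_t$.

\begin{lemma}\label{lem:gram}
For every $j\in\N_q$,
\[
\E\avg_{s,t}\big(\ip{\gamma_s}{\gamma_t}^j-\ip{\phi_s^j}{\phi_t^j}\big)^2\le\frac{2j}r .
\]
\end{lemma}

\begin{proof}
Let $G$ be the Gram matrix of the $\gamma_t$, and let $A_j$ have entries $\big(\ip{\gamma_s}{\gamma_t}^j-\ip{\phi_s^j}{\phi_t^j}\big)/T$, with $A_0=0$. Put $v_t=\phi_t^{j-1}\otimes\gamma_t$ and $Q=I-U_jU_j\trans$. Then
\[
A_j=A_{j-1}\circ G+K_j,\qquad (K_j)_{st}=\ip{Qv_s}{Qv_t}/T .
\]
Let $\Sigma=\avg_tv_tv_t\trans$, let $\hat\Sigma$ be its estimate and let $\Delta=\|\hat\Sigma-\Sigma\|_\op$. Either $Q=0$ or, by Weyl's inequality and $\tr\Sigma\le1$,
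\[
\|K_j\|_\op=\|Q\Sigma Q\|_\op\le\lambda_{r+1}(\hat\Sigma)+\Delta\le\lambda_{r+1}(\Sigma)+2\Delta\le\frac1r+2\Delta .
\]
Thus $\E\|K_j\|_\op\le2/r$. By the Schur product theorem and induction, $A_j\succeq0$ and
\[
A_{j-1}\circ G\preceq\|A_{j-1}\|_\op\,(I\circ G)\preceq\|A_{j-1}\|_\op\,I .
\]
Hence $\E\|A_j\|_\op\le2j/r$. Since $\tr A_j\le1$, the average in the statement is $\tr(A_j^2)\le\|A_j\|_\op$.
\end{proof}

\subsection{Computation of the Quadratics}
Write $\phi_t=\phi_t^q$ and $u_t=\phi_t^1=U_1\trans\gamma_t$. A vector $p$ defines nonnegative weights $\ip p{\phi_s}^2$ on the tasks, and a weighted second moment
\[
M(p)=\avg_s\ip p{\phi_s}^2\,u_su_s\trans=(p\trans\otimes I)\,\Sigma\,(p\otimes I),\qquad\Sigma=\avg_s(\phi_s\otimes u_s)(\phi_s\otimes u_s)\trans .
\]
One more call to Lemma~\ref{lem:poll} estimates $\Sigma$, and so estimates $M(p)$ for all $p$. The choice $p=\phi_t$ would give weights close to $\ip{\gamma_s}{\gamma_t}^{2q}$, which favor the tasks that resemble task $t$. As $\phi_t$ is unknown, Algorithm~\ref{alg} lets task $t$ choose $p$ by maximizing an empirical score.

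The vector $p$ has far more coordinates than the task has examples. Nevertheless the task does not overfit, because its score is too optimistic only on a tiny fraction of the vectors $u_s$, and no weight exceeds one.

We let $q$ be the least positive integer with $\rho^{2q}\le\alpha$, and we set
\begin{equation}\label{eq:par}
\tau=\frac{\rho^4}4,\quad\kappa=\alpha^2\tau,\quad r=\Big\lceil\frac{512q}{\alpha^2\kappa^2}\Big\rceil,\quad\eta=\frac{\alpha\kappa}{296r},\quad L=\log\frac{1024r}\kappa,\quad m=\Big\lceil\frac{72L}\tau\Big\rceil .
\end{equation}

\begin{algorithm}[t]
\caption{Computation of $D_1,\dots,D_T$.}\label{alg}
\begin{algorithmic}
\REQUIRE $\alpha$, $\rho$ and the parameters \eqref{eq:par}.
\STATE \emph{Shared stage.}
\STATE \textbf{1.} Compute $U_1,\dots,U_q$ and an estimate $\hat\Sigma$ of $\Sigma$ by $q+1$ calls to Lemma~\ref{lem:poll}. Let $\hat M(p)=(p\trans\otimes I)\hat\Sigma(p\otimes I)$.
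\STATE \emph{For each task $t$.}
\STATE \textbf{2.} From $m$ fresh observations $\xi_1,\dots,\xi_m$ of $u_t$, with mean $\bar\xi$, form $H=\bar\xi\bar\xi\trans-\frac{8L}{m^2}\sum_{i}\xi_i\xi_i\trans$.
\STATE \textbf{3.} Find $\hat p$ maximizing the quadratic form $\ip{\hat M(p)}{H-\tau I}$ over $\|p\|\le1$.
\STATE \textbf{4.} Return $D_t=U_1\hat M(\hat p)U_1\trans/\tr\hat M(\hat p)$, or $D_t=0$ if the trace vanishes.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:core}
Let $T\ge d\log(2d)(\alpha\rho)^{-C}$. Algorithm~\ref{alg} runs in polynomial time, uses at most $C\rho^{-4}\log\frac1{\alpha\rho}$ observations per task, and returns matrices $D_t\succeq0$ with $\tr D_t\le1$. There is a set $\calE\subseteq\N_T$, determined by the shared stage, with $\E|\calE|\le\alpha T$ and the following property. Conditionally on the shared stage, the $D_t$ are independent, and every popular task $t\notin\calE$ satisfies
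\[
\Prob\big(\gamma_t\trans D_t\gamma_t\ge\rho^4/16\big)\ge1/2 .
\]
\end{theorem}

\begin{proof}
We have $q=O(\log\frac1\alpha)$ and $L=O(\log\frac1{\alpha\rho})$, while $r$ and $1/\eta$ are polynomial in $1/(\alpha\rho)$. So Lemma~\ref{lem:poll} applies with $J=q+1$ and $d'=rd$. A task supplies at most $2(q+1)+m$ observations of $\gamma_t$. All matrices have dimension at most $rd$, and Step 3 is an eigenvalue problem. The conditional independence is clear.

\emph{The exceptional set.} Let $\Delta=\|\hat\Sigma-\Sigma\|_\op$ and
\[
h_t=\avg_s\Big(\big|\ip{\phi_s}{\phi_t}-\ip{\gamma_s}{\gamma_t}^q\big|+\big|\ip{u_s}{u_t}-\ip{\gamma_s}{\gamma_t}\big|\Big).
\]
Let $\calE=\N_T$ if $\Delta>\kappa/(148r)$, and $\calE=\{t:h_t>\kappa/4\}$ otherwise. Lemma~\ref{lem:gram} gives $\E\avg_th_t\le2\sqrt{2q/r}\le\alpha\kappa/8$, and $\E\Delta\le\eta$. By Markov's inequality, $\E|\calE|\le\alpha T/2+\alpha T/2$.

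From now on we condition on the shared stage and fix a popular task $t\notin\calE$. We use three events, each of probability at least $7/8$.

\emph{Some $p$ has a positive score.} Let $M=M(\phi_t)$ and $Z=\avg_s\ip{\phi_s}{\phi_t}^2\ge\tr M$. The nonnegative variable
\[
Y=\|M^{1/2}(\bar\xi-u_t)\|^2+\frac{8L}{m^2}\sum_{i=1}^m\|M^{1/2}\xi_i\|^2
\]
has mean at most $9LZ/m\le\tau Z/8$. The first event is $Y\le\tau Z$. Since $\|M^{1/2}\bar\xi\|^2\ge\frac12u_t\trans Mu_t-\|M^{1/2}(\bar\xi-u_t)\|^2$, on this event
\begin{align*}
\ip M{H-\tau I}&\ge\tfrac12u_t\trans Mu_t-2\tau Z=\tfrac12\avg_s\ip{\phi_s}{\phi_t}^2\big(\ip{u_s}{u_t}^2-\rho^4\big)\\
&\ge\tfrac12\avg_sa_s^{2q}(a_s^2-\rho^4)-h_t,
\end{align*}
where $a_s=\ip{\gamma_s}{\gamma_t}$ and we used that all the inner products lie in $[-1,1]$. Every term $a_s^{2q}(a_s^2-\rho^4)$ is at least $-\rho^{4q+4}$. As $t$ is popular, a fraction $\alpha$ of them are at least $\frac34\rho^{2q+2}$. Since $\alpha\rho^2<\rho^{2q}\le\alpha$, their average is at least
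\[
\rho^{2q+2}\big(\tfrac34\alpha-\rho^{2q+2}\big)\ge\tfrac12\alpha^2\rho^4=2\kappa .
\]
We conclude that
\begin{equation}\label{eq:complete}
\ip{M(\phi_t)}{H-\tau I}\ge\tfrac34\kappa .
\end{equation}

\emph{No $p$ has a misleading score.} We have $\E\|H\|_{\rm tr}\le r+8Lr/m\le2r$. The second event is $\|H\|_{\rm tr}\le16r$. Call $s$ bad if
\[
u_s\trans Hu_s>2\ip{u_s}{u_t}^2+\tfrac\tau2\|u_s\|^2 .
\]
This requires $u_s\neq0$. Apply Lemma~\ref{lem:self} in the appendix to the variables $\ip{u_s}{\xi_i}/\|u_s\|$. As $16L/m\le\tau/2$, each $s$ is bad with probability at most $2e^{-L}$. The third event is that at most a fraction $16e^{-L}$ of the tasks are bad. On the second event $u_s\trans Hu_s\le16r$ for all $s$. Let $H'=2u_tu_t\trans-\frac\tau2I$. For every $\|p\|\le1$ the weights $\ip p{\phi_s}^2$ lie in $[0,1]$, so
\begin{equation}\label{eq:sound}
\ip{M(p)}{H-\tau I}\le\ip{M(p)}{H'}+256re^{-L}=\ip{M(p)}{H'}+\tfrac14\kappa .
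\end{equation}

\emph{Conclusion.} All three events hold with probability at least $5/8$. On them, $\|H-\tau I\|_{\rm tr}\le17r$ and $\|H'\|_{\rm tr}\le3r$. Moreover $\|\hat M(p)-M(p)\|_\op\le\Delta$ whenever $\|p\|\le1$. The optimality of $\hat p$ and \eqref{eq:complete} give $\ip{M(\hat p)}{H-\tau I}\ge\frac34\kappa-34r\Delta$. By \eqref{eq:sound},
\[
\ip{\hat M(\hat p)}{H'}\ge\tfrac12\kappa-37r\Delta\ge\tfrac14\kappa>0 .
\]
Hence $\hat M(\hat p)\ne0$ and $u_t\trans\hat M(\hat p)u_t>\frac\tau4\tr\hat M(\hat p)$. This says that $\gamma_t\trans D_t\gamma_t>\rho^4/16$.
\end{proof}

\section{Multitask Learning}\label{sec:mtl}
We now use the matrices $D_t$ as preconditioners. Since $\tr D_t\le1$, the noise in a step along $D_tz$ does not depend on the dimension. A popular task makes progress, which it cannot do very often. Once few tasks are popular, the gradients of any large set of tasks nearly cancel, and no common predictor can improve much on that set.

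\subsection{Smooth Objectives}
\begin{theorem}\label{thm:smooth}
Let $f_1,\dots,f_T:\R^d\to\R$ be convex with $\beta$-Lipschitz gradients, $\beta\ge1$, and suppose that $f_t(\proj w)\le f_t(w)$ for all $w$. Suppose that for $\|w\|\le1$ we can request fresh i.i.d.\ observations of $\nabla f_t(w)$, independently across tasks. Let $\alpha,\epsilon\in(0,1/2]$ and $T\ge d\log(2d)(\beta/(\alpha\epsilon))^C$.

There is a polynomial time algorithm which uses at most $C\beta\epsilon^{-18}\log(1/\alpha)$ observations per task and returns $\hat w_1,\dots,\hat w_T$ in the unit ball with the following property. For every fixed $S\subseteq\N_T$ with $|S|\ge\alpha T$, with probability at least $1-\alpha$,
\[
\avg_{t\in S}f_t(\hat w_t)\le\min_{\|c\|\le1}\avg_{t\in S}f_t(c)+\epsilon .
\]
\end{theorem}

\begin{proof}
It suffices to prove the bound with $5\epsilon$ in place of $\epsilon$. Let
\[
\rho=\epsilon^2,\quad\alpha_0=\alpha^2\epsilon^2,\quad\omega=\frac{\rho^4}{32},\quad N=\Big\lceil\frac{16\beta}{\omega\epsilon}\Big\rceil,\quad b=\Big\lceil\frac4{\omega\epsilon}\Big\rceil .
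\]
Start from $w_t^1=0$. In round $i\in\N_N$, run Algorithm~\ref{alg} with parameters $(\alpha_0,\rho)$ on the gradients $\gamma_t^i=\nabla f_t(w_t^i)$. Let $\bar z_t$ be the mean of $b$ further observations of $\gamma_t^i$, and set
\[
\Gamma_t=D_t+w_t^i(w_t^i)\trans,\qquad w_t^{i+1}=\proj\Big(w_t^i-\frac1{2\beta}\Gamma_t\bar z_t\Big).
\]
Return $\hat w_t=\avg_{i\in\N_N}w_t^i$. There are $O(\beta\epsilon^{-9})$ rounds, and each uses $O(\epsilon^{-9}\log(1/\alpha))$ observations per task.

Let $\calF_i$ contain everything up to and including the shared stage of round $i$. Let $\calP_i$ and $\calE_i$ be the popular and exceptional tasks of that round. Since $\tr\Gamma_t\le2$, given $\calF_i$ and $D_t$ the mean of $\|\Gamma_t\bar z_t\|^2$ is at most $2\ip{\gamma_t^i}{\Gamma_t\gamma_t^i}+4/b$. The projection does not increase $f_t$, so by smoothness the corresponding mean of $f_t(w_t^{i+1})-f_t(w_t^i)$ is at most $-\ip{\gamma_t^i}{\Gamma_t\gamma_t^i}/(4\beta)+1/(2\beta b)$. Theorem~\ref{thm:core} now gives
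\begin{equation}\label{eq:descent}
\E\big[f_t(w_t^{i+1})\mid\calF_i\big]\le f_t(w_t^i)-\frac1{4\beta}\Big(\ip{\gamma_t^i}{w_t^i}^2+\omega\,1\{t\in\calP_i\setminus\calE_i\}\Big)+\frac1{2\beta b}.
\end{equation}

Fix $S$, and write $\avg_{i,t}$ for the average over $\N_N\times S$. On the unit ball $\|\nabla f_t\|\le1$, so $|f_t(w)-f_t(0)|\le1$ there. The terms of
\[
\mu=\frac1{|S|}\sum_{t\in S}\sum_{i=1}^N\Big(f_t(w_t^{i+1})-\E\big[f_t(w_t^{i+1})\mid\calF_i\big]\Big)
\]
therefore have variance at most one. They are martingale differences in $i$ and conditionally independent in $t$, so $\E\mu^2\le N/|S|\le\alpha/2$. Also $\E\avg_{i,t}1\{t\in\calE_i\}\le\alpha_0/\alpha\le\alpha\epsilon/2$. With probability at least $1-\alpha$ we thus have both $|\mu|\le1$ and $\avg_{i,t}1\{t\in\calE_i\}\le\epsilon$. On this event, summing \eqref{eq:descent} yields
\[
\avg_{i,t}\Big(\ip{\gamma_t^i}{w_t^i}^2+\omega\,1\{t\in\calP_i\setminus\calE_i\}\Big)\le\frac{8\beta}N+\frac2b\le\omega\epsilon .
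\]
It follows that
\[
\avg_{i,t}\ip{\gamma_t^i}{w_t^i}\le\sqrt{\omega\epsilon}\le\epsilon,\qquad\avg_{i,t}1\{t\in\calP_i\}\le2\epsilon .
\]
By the definition of popularity, in every round
\[
\Big\|\sum_{t\in S\setminus\calP_i}\gamma_t^i\Big\|^2\le|S|\,\big(\rho|S|+\alpha_0T\big)\le2\epsilon^2|S|^2 .
\]
By convexity, for every $\|c\|\le1$,
\[
\avg_{t\in S}\big(f_t(\hat w_t)-f_t(c)\big)\le\avg_{i,t}\ip{\gamma_t^i}{w_t^i-c}\le\epsilon+2\epsilon+\sqrt2\,\epsilon\le5\epsilon .\qedhere
\]
\end{proof}

\subsection{An Oracle Inequality for Lipschitz Losses}
We return to the setting of Section~\ref{sec:prelim} and prove the main result.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:cov}. Let $B>0$, $\epsilon,\delta\in(0,1/2]$ and
\[
n\ge C\epsilon^{-20}\log\frac k\delta,\qquad T\ge d\log(2d)\Big(\frac k{\epsilon\delta}\Big)^C .
\]
There is a polynomial time algorithm which returns a matrix $\hat W$, with columns of norm at most $2B$, such that with probability at least $1-\delta$
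\begin{equation}\label{eq:oracle}
R(\hat W)\le\min_{W\in\mathcal W_{k,B}}R(W)+\epsilon B .
\end{equation}
Moreover, for every fixed set $S$ of at least $T/k$ tasks, with probability at least $1-\delta$
\begin{equation}\label{eq:group}
\avg_{t\in S}R_t(\hat w_t)\le\min_{\|c\|\le B}\avg_{t\in S}R_t(c)+\epsilon B .
\end{equation}
\end{theorem}

\begin{proof}
Let $\tilde\ell(y,a)=\min_{a'}\{\ell(y,a')+(a-a')^2/(2\epsilon B)\}$ be a Moreau envelope of the loss. It is convex in $a$ and satisfies $\ell-\epsilon B/2\le\tilde\ell\le\ell$. Its derivative $\tilde\ell'$ is bounded by one and is $1/(\epsilon B)$-Lipschitz. Define
\[
f_t(v)=\frac1{4B}\,\E_t\,\tilde\ell\big(y,2B\ip vx\big)+\frac12\Big(\|v\|-\frac12\Big)_+^2 .
\]
This function is convex, and by \eqref{eq:cov} its gradient is $(1+1/\epsilon)$-Lipschitz. The gradient of the first term has norm at most $1/2$. Hence $f_t$ is nondecreasing along rays outside the unit ball, and $f_t(\proj v)\le f_t(v)$. For $\|v\|\le1$, one example $(x,y)$ gives the vector
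\[
\tfrac12\,\tilde\ell'\big(y,2B\ip vx\big)\,x+\big(\|v\|-\tfrac12\big)_+\frac v{\|v\|}.
\]
It is an observation of $\nabla f_t(v)$, since each term has $L_2$ norm at most $1/2$ in every unit direction.

Apply Theorem~\ref{thm:smooth} with accuracy $\epsilon/8$ and $\alpha=\epsilon\delta/k$, and multiply its output by $2B$ to obtain $\hat W$. This uses $O(\epsilon^{-19}\log(k/(\epsilon\delta)))$ examples per task. We have $4Bf_t(w/2B)\ge R_t(w)-\epsilon B/2$ for all $w$, and $4Bf_t(c/2B)\le R_t(c)$ for $\|c\|\le B$. So \eqref{eq:group} holds with probability at least $1-\alpha$ for each fixed set of at least $\alpha T$ tasks.

Now take an optimal $W\in\mathcal W_{k,B}$. With probability at least $1-k\alpha\ge1-\delta$, inequality \eqref{eq:group} holds on all its clusters of size at least $\alpha T$. The other clusters contain at most $k\alpha T\le\epsilon T$ tasks, and for these $R_t(\hat w_t)-R_t(w_t)\le\|\hat w_t-w_t\|\le3B$. This gives \eqref{eq:oracle} with $4\epsilon$ in place of $\epsilon$, and rescaling $\epsilon$ completes the proof.
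\end{proof}

By Proposition~\ref{prop:lower}(ii), the dependence of $n$ on $k$ is optimal. The matrix $\hat W$ need not have only $k$ distinct columns, so the theorem does not conflict with the hardness of $k$-means.

\begin{remark}
\citet{Jacob2008} allow the tasks to vary within clusters. Let $W$ have columns of norm at most $B$, and let $\Omega_{\rm w}(W)$ be their sum of squared distances to the cluster means, for any $k$-clustering. Replacing each column by its cluster mean increases $R$ by at most $\sqrt{\Omega_{\rm w}(W)/T}$. Hence \eqref{eq:oracle} implies $R(\hat W)\le R(W)+\sqrt{\Omega_{\rm w}(W)/T}+\epsilon B$ for all such $W$.
\end{remark}

\subsection{Regression}
In regression we can apply Theorem~\ref{thm:smooth} at constant accuracy and halve the error repeatedly, which removes the large power of $1/\epsilon$. Suppose that in task $t$ we have $y=\ip{w_t}x+\zeta$, where $\|w_t\|\le B$ and, for some $\nu\ge1$,
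\[
\E_t\,xx\trans=I,\qquad\E_t\ip ux^4\le\nu\|u\|^4\ \text{ for all }u,\qquad\E_t[\zeta\mid x]=0,\qquad\E_t[\zeta^2\mid x]\le\sigma^2 .
\]
For any $c\in\R^d$, one example gives the vector $z=(y-\ip cx)x$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:access}
\E z=w_t-c,\qquad{\rm Cov}(z)\preceq\big(\nu\|w_t-c\|^2+\sigma^2\big)I .
\end{equation}
This is the only way in which the algorithm below uses the data.

\begin{theorem}\label{thm:reg}
Let $\epsilon>0$, $\delta\in(0,1/2]$ and $\Lambda=\lceil\log_2(2+B/\epsilon)\rceil$. Suppose that the tasks can be partitioned into clusters of size at least $T/k$, in each of which the vectors $w_t$ have diameter at most $\epsilon$. If
\[
n\ge C\Big(\frac{\sigma^2}{\epsilon^2}+\nu\Lambda\Big)\log T,\qquad T\ge d\log(2d)\Big(\frac{k\Lambda}\delta\Big)^C,
\]
then a polynomial time algorithm returns $\hat W$ with $\max_t\|\hat w_t-w_t\|\le100\epsilon$, with probability at least $1-\delta$.
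\end{theorem}

\begin{proof}
We maintain a radius $\varrho$ and vectors $c_t$, taking at most $k$ distinct values, such that $\|c_t-w_t\|\le\varrho$ for all $t$. Initially $c_t=0$ and $\varrho=B$. While $\varrho\ge100\epsilon$ we halve $\varrho$ by the following three steps, using fresh examples and conditioning on the past. At the end we return the $c_t$. There are at most $\Lambda$ rounds.

A \emph{batch} is an average of $\lceil10^4(\nu+\sigma^2/\varrho^2)\rceil$ vectors \eqref{eq:access} with $c=c_t$. It has mean $w_t-c_t$ and covariance at most $(0.01\varrho)^2I$.

\emph{Candidates.} Let $\theta_t=(w_t-c_t)/\varrho$ and $f_t(v)=\|v-\theta_t\|^2/6$. Since $\|\theta_t\|\le1$, projection does not increase $f_t$. For $\|v\|\le1$, a batch $\bar z$ gives the observation $(v-\bar z/\varrho)/3$ of $\nabla f_t(v)$. Apply Theorem~\ref{thm:smooth} with $\beta=1$, accuracy $10^{-4}/2$ and $\alpha=\delta/(2k^2\Lambda)$. From its output $\hat v_t$ form the candidates $a_t=c_t+\varrho\hat v_t$.

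Each cluster contains a set $S$ of at least $T/k^2$ tasks on which $c_t$ is constant. The vectors $\theta_t$, $t\in S$, have diameter at most $0.01$. Except with probability $\delta/(2\Lambda)$, we therefore have $\avg_{t\in S}\|\hat v_t-\theta_t\|^2\le4\cdot10^{-4}$ for the set $S$ chosen in every cluster. Then some $s\in S$ has $\|a_s-w_s\|\le0.02\varrho$. So every $w_t$ is within $0.03\varrho$ of a candidate.

\emph{Selection.} We use a minimum distance rule \citep{Yatracos1985}. Let $\mathcal U$ be the set of unit vectors along differences of candidates, so that $|\mathcal U|\le T^2$. Task $t$ draws $J=\lceil8\log(2T^3\Lambda/\delta)\rceil$ batches $\bar z_j$. For $u\in\mathcal U$, let $m_u$ be a median of the numbers $\ip u{c_t+\bar z_j}$. By the inequalities of Chebyshev and Hoeffding, $|m_u-\ip u{w_t}|\le0.02\varrho$ except with probability $e^{-J/8}$. This therefore holds for all $t$ and $u$, except with probability $\delta/(2\Lambda)$.

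The task selects a candidate $\hat a_t$ minimizing $\max_{u\in\mathcal U}|\ip ua-m_u|$. The candidate $a^*$ nearest to $w_t$ has value at most $0.05\varrho$, and hence so does $\hat a_t$. If they differ, taking $u$ along $\hat a_t-a^*$ gives $\|\hat a_t-a^*\|\le0.1\varrho$. Thus $\|\hat a_t-w_t\|\le0.13\varrho$.

\emph{Merging.} Two tasks of the same cluster have $\|\hat a_s-\hat a_t\|\le0.27\varrho$. A maximal subset of the $\hat a_t$ with pairwise distances above $0.27\varrho$ therefore has at most $k$ points. Let the new $c_t$ be the point of this subset nearest to $\hat a_t$. Then $\|c_t-w_t\|\le0.4\varrho\le\varrho/2$.

Each round fails with probability at most $\delta/\Lambda$ and uses $O(\log T)$ batches per task. The batch sizes of the rounds sum to $O(\nu\Lambda+\sigma^2/\epsilon^2)$.
\end{proof}

\begin{remark}
The term $(\sigma^2/\epsilon^2)\log T$ is necessary. Take Gaussian inputs and noise, and $w_t=\pm101\epsilon e_1$ with independent uniform signs. For large $T$, both clusters have size at least $T/3$ with high probability. The Kullback--Leibler divergence between the two laws of a task's sample is $K=n(202\epsilon)^2/(2\sigma^2)$. The best test of a sign errs with probability at least $e^{-K}/4$ \citep[Theorem 2.2]{Tsybakov2009}. By independence, any estimator finds all the signs with probability at most $(1-e^{-K}/4)^T$, which tends to zero if $K\le\frac12\log T$.
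\end{remark}

\section{Extensions}\label{sec:ext}

\subsection{Matrix Completion}
Let $A\in[-1,1]^{d\times T}$ be arbitrary, and suppose that we see $n$ entries of each column, drawn uniformly with replacement. An entry $A_{it}$ is an example of task $t$ with $x=\sqrt d\,e_i$ and $y=A_{it}$, and \eqref{eq:cov} holds. Apply Theorem~\ref{thm:main} with $B=1$ and the absolute loss. Then the mean absolute error of $\sqrt d\,\hat W$ exceeds by at most $\epsilon$ that of the best matrix in $[-1,1]^{d\times T}$ with $k$ distinct columns. In collaborative filtering terms, with enough users, $O(\log k)$ ratings per user suffice to compete with the best $k$ user types at any fixed accuracy.

\subsection{Gaussian Mixtures}
\begin{corollary}\label{cor:gauss}
Let $y_t\sim N(\mu_t,I_d)$, $t\in\N_T$, be independent, with $\|\mu_t\|\le B$. Suppose that each value taken by the means is shared by at least $T/k$ indices. Let $\delta\in(0,1/2]$ and $T\ge d\log(2d)(k\log(2+B)/\delta)^C$. Then a polynomial time algorithm returns vectors $\hat\mu_t$ such that, with probability at least $1-\delta$,
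\[
\max_t\|\hat\mu_t-\mu_t\|\le C\sqrt{\log T}.
\]
\end{corollary}

\begin{proof}
For each $t$ draw standard Gaussian vectors $g_1,\dots,g_n$, with mean $\bar g$. The vectors $y_t+\sqrt n(g_i-\bar g)$ are jointly Gaussian and uncorrelated, hence independent, and each has law $N(\mu_t,nI)$. Subtracting $c$ gives \eqref{eq:access} with $w_t=\mu_t$, $\nu=1$ and $\sigma^2=n$. Let $C_0$ be the constant of Theorem~\ref{thm:reg}. Its condition on $n$ holds for $\epsilon^2=2C_0\log T$ and $n=\lceil2C_0\Lambda\log T\rceil$.
\end{proof}

No separation is assumed. If distinct means are more than $4C\sqrt{\log T}$ apart, thresholding the distances between the $\hat\mu_t$ recovers the clusters exactly. When $d$ and $\log(2+B)$ are polynomial in $k$, we may take $T$ polynomial in $k$. A separation of order $\sqrt{\log k}$ then suffices, with no need for the distances between the means to be comparable. Below this order, the means cannot in general be learned from polynomially many samples \citep{Regev2017}.

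\section{Conclusion}\label{sec:conc}
We showed that the cluster norm needs exponentially more examples per task than the clustering assumption warrants, and that this loss can be avoided in polynomial time under a second moment condition alone. The method replaces the single quadratic behind the spectral $\Theta$-norms by one quadratic for each task.

Our bounds are not tight in two respects. For general Lipschitz losses the power of $1/\epsilon$ is large, and we do not know whether $n=O(\epsilon^{-2}\log k)$ can be reached in polynomial time. The number of tasks is also a polynomial in $k$ of high degree, which we have not tried to optimize, so the algorithm as analyzed is not practical. Determining the least number of tasks that a polynomial time method needs when $n=O(\log k)$ remains open.

\appendix
\section{Auxiliary Results}
We use the following form of the matrix Bernstein inequality \citep[Theorem 6.1.1]{Tropp2015}. Let $Z_t$ be independent centered $d'\times d'$ matrices with $\|Z_t\|_\op\le a$. If $\sum_t\E Z_tZ_t\trans$ and $\sum_t\E Z_t\trans Z_t$ have operator norm at most $v$, then
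\[
\E\Big\|\sum_tZ_t\Big\|_\op\le\sqrt{2v\log(2d')}+\frac a3\log(2d').
\]

\begin{proof}[Proof of Lemma~\ref{lem:poll}]
Let $\eta_0=\eta/8$ and $\pi=\eta_0/J$. In a given call, let $A$ be the set of tasks not selected in earlier calls, and select each of them independently with probability $\pi$. Then $\E(1-|A|/T)\le J\pi=\eta_0$.

A selected task supplies two observations of $v_t$. Replace each by zero if its norm exceeds $\sqrt{d'}/\eta_0$, which happens with probability at most $\eta_0^2$, and call the results $z_t,z_t'$. Their second moments are still at most $I$. By the Cauchy--Schwarz inequality, their common mean $\tilde v_t$ satisfies $\|\tilde v_t-v_t\|\le\eta_0$, so $\|\tilde v_t\tilde v_t\trans-v_tv_t\trans\|_\op\le2\eta_0$. Put
\[
Y=\frac1{\pi T}\sum_{t\text{ selected}}z_tz_t'^{\top},\qquad\Sigma=\avg_tv_tv_t\trans .
\]
Given the earlier calls, $Y$ has mean $\frac1T\sum_{t\in A}\tilde v_t\tilde v_t\trans$, which is within $2\eta_0+1-|A|/T$ of $\Sigma$. It is a sum of independent terms indexed by $A$, and after centering the Bernstein inequality applies with $a=2d'/(\eta_0^2\pi T)$ and $v=d'/(\pi T)$. By the assumption on $T$, the expected deviation is at most $\eta_0$. Hence $\E\|Y-\Sigma\|_\op\le4\eta_0$.

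Let $\hat\Sigma$ be the positive part of $(Y+Y\trans)/2$. Since $\Sigma\succeq0$, the negative part has norm at most $\|Y-\Sigma\|_\op$. Thus $\E\|\hat\Sigma-\Sigma\|_\op\le8\eta_0=\eta$.
\end{proof}

The last lemma is a self-normalized bound, proved by the method of mixtures of \citet{delaPena2004}.

\begin{lemma}\label{lem:self}
Let $X_1,\dots,X_m$ be i.i.d.\ real variables with mean $a$ and $\E X_1^2\le1$, and let $\bar X$ be their average. For $L>0$, with probability at least $1-2e^{-L}$,
\[
\bar X^2-\frac{8L}{m^2}\sum_{i=1}^mX_i^2\le2a^2+\frac{16L}m .
\]
\end{lemma}

\begin{proof}
Let $S=\sum_i(X_i-a)$ and $V=\sum_iX_i^2+2m$. The inequality $e^{s-s^2/2}\le1+s+s^2/2$, valid for all real $s$, gives $\E e^{\lambda X_i-\lambda^2X_i^2/2}\le e^{\lambda a+\lambda^2/2}$. Hence $\E e^{\lambda S-\lambda^2(V-m)/2}\le1$ for every $\lambda\in\R$. Integrating over $\lambda\sim N(0,1/m)$ yields
\[
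\E\Big[\sqrt{m/V}\,e^{S^2/(2V)}\Big]\le1 .
\]
By the Cauchy--Schwarz inequality, $\E e^{S^2/(4V)}\le(\E\sqrt{V/m})^{1/2}\le3^{1/4}\le2$. So $S^2\le4LV$ with probability at least $1-2e^{-L}$. The claim follows from $\bar X^2\le2a^2+2S^2/m^2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Argyriou et al.(2008)]{Argyriou2008}
A.~Argyriou, T.~Evgeniou, and M.~Pontil. Convex multi-task feature learning. \emph{Machine Learning}, 73, 2008.

\bibitem[Argyriou et al.(2009)]{Argyriou2009}
A.~Argyriou, C.~A. Micchelli, and M.~Pontil. When is there a representer theorem? Vector versus matrix regularizers. \emph{Journal of Machine Learning Research}, 10, 2009.

\bibitem[Argyriou et al.(2012)]{Argyriou2012}
A.~Argyriou, R.~Foygel, and N.~Srebro. Sparse prediction with the $k$-support norm. In \emph{NIPS}, 2012.

\bibitem[Cai et al.(2026)]{Cai2026}
T.~Cai, A.~Chakraborty, and S.~Kpotufe. The geometry of multitask learning: Sharp rates for shared subspace estimation. arXiv:2610.40713, 2026.

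\bibitem[de la Pe\~na et al.(2004)]{delaPena2004}
V.~H. de la Pe\~na, M.~J. Klass, and T.~L. Lai. Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws. \emph{Annals of Probability}, 32, 2004.

\bibitem[Diakonikolas and Kane(2024)]{Diakonikolas2024}
I.~Diakonikolas and D.~M. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669, 2024.

\bibitem[Diakonikolas et al.(2025)]{Diakonikolas2025}
I.~Diakonikolas, D.~M. Kane, S.~Karmalkar, S.~Liu, and T.~Pittas. Batch list-decodable linear regression via higher moments. In \emph{ICML}, 2025.

\bibitem[Jacob et al.(2008)]{Jacob2008}
L.~Jacob, F.~Bach, and J.-P. Vert. Clustered multi-task learning: A convex formulation. In \emph{NIPS}, 2008.

\bibitem[Jain et al.(2024)]{Jain2024}
A.~Jain, R.~Sen, W.~Kong, A.~Das, and A.~Orlitsky. Linear regression using heterogeneous data batches. In \emph{NeurIPS}, 2024.

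\bibitem[Kalai and Kanade(2009)]{Kalai2009}
A.~T. Kalai and V.~Kanade. Potential-based agnostic boosting. In \emph{NIPS}, 2009.

\bibitem[Kong et al.(2020a)]{Kong2020a}
W.~Kong, R.~Somani, Z.~Song, S.~Kakade, and S.~Oh. Meta-learning for mixed linear regression. In \emph{ICML}, 2020.

\bibitem[Kong et al.(2020b)]{Kong2020b}
W.~Kong, R.~Somani, S.~Kakade, and S.~Oh. Robust meta-learning for mixed linear regression with small batches. In \emph{NeurIPS}, 2020.

\bibitem[Lasserre(2011)]{Lasserre2011}
J.~B. Lasserre. A new look at nonnegativity on closed sets and polynomial optimization. \emph{SIAM Journal on Optimization}, 21, 2011.

\bibitem[Liu and Li(2022)]{Liu2022}
A.~Liu and J.~Li. Clustering mixtures with almost optimal separation in polynomial time. In \emph{STOC}, 2022.

\bibitem[Maurer and Pontil(2013)]{Maurer2013}
A.~Maurer and M.~Pontil. Excess risk bounds for multitask learning with trace norm regularization. In \emph{COLT}, 2013.

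\bibitem[McDonald et al.(2015)]{McDonald2015}
A.~M. McDonald, M.~Pontil, and D.~Stamos. New perspectives on $k$-support and cluster norms. arXiv:1512.08204, 2015.

\bib
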